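# A short proof of the risk expansion for nonparametric bootstrap prediction

Claude

*Autonomous unpublished manuscript*

Bagging the maximum likelihood plug-in density yields the nonparametric bootstrap predictive distribution. Fushiki, Komaki and Aihara found the resulting reduction in Kullback–Leibler risk to order $N^{-2}$. Their derivation rests on moment formulae for the maximum likelihood estimator under misspecification and on six expectation identities. We give a proof that needs neither. One lemma is applied twice, first to the likelihood equation and then to the fact that a density integrates to one. The proof covers models of any finite dimension and controls all remainders in expectation. It assumes a smooth log-likelihood whose derivatives have all moments, consistency of the estimator and its bootstrap version with rapidly decreasing error probabilities, and a polynomial moment bound on the difference of logarithmic losses.

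*Keywords:* asymptotic theory; bagging; bootstrap predictive distribution; Kullback–Leibler divergence; statistical functional

## 1. Introduction

Consider a family of densities $p_\theta(x)$, $\theta\in U\subset\mathbb R^m$, with distributions $P_\theta$. From an independent sample $x^N=(x_1,\dots,x_N)$ drawn from $P_\omega$, we wish to predict a further independent draw $x_{N+1}$. A predictive density $q$ incurs the loss $D(p_\omega\|q)=\int p_\omega\log(p_\omega/q)\,dx$, and its risk is the mean of this loss over $x^N$. The simplest choice is the estimative density $p_{\hat\omega}$, where $\hat\omega$ is the maximum likelihood estimator (MLE).

Harris (1989) improved on this choice by averaging it over parametric bootstrap samples, and Fushiki *et al.* (2004) extended his analysis to general models. Averaging over nonparametric bootstrap samples is the bagging of Breiman (1996). The main result of Fushiki *et al.* (2005, Theorem 4) gives the risk reduction due to bagging. It is proportional to the squared length of a vector orthogonal to the model, whose role in prediction was identified by Komaki (1996). Later work treats misspecified models (Fushiki 2005) and the Bayesian bootstrap (Fushiki 2010).

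The proof of Fushiki *et al.* (2005), the simplest known to us, starts from the bias and variance of the MLE under a distribution outside the model. These give an expansion of the bagged density in four empirical tensors. A cross term is then removed tensor by tensor, using six identities patterned on the expectation lemma of Hartigan (1998).

We avoid these calculations by the following observation. If a smooth functional of the empirical distribution vanishes whenever the MLE equals the true value, then its expectation to order $1/N$ depends only on its values on the model. The average score is such a functional, and this yields the orthogonality. The leading term of the loss difference is another, and this yields the theorem.

Several ingredients are standard. Treating the MLE as a smooth function of a sample mean goes back at least to Bhattacharya and Ghosh (1978); see Dudley *et al.* (2009) for a Banach space version. Taylor expansions of bagged estimators appear in Friedman and Hall (2007). Lemma 2 rests on the classical fact that covariance with the score is differentiation along the model (see, for example, Newey 1990), which also underlies the six identities just mentioned. Our contribution is the reduction of the theorem to two applications of that lemma.

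We write $\partial_a=\partial/\partial\theta^a$ and $s_a(x;\theta)=\partial_a\log p_\theta(x)$, and sum over repeated indices. The Fisher metric, with inverse $(g^{ab})$, and the m-connection coefficients (Amari 1985) are

$$g_{ab}=\int s_as_b\,p_\theta\,dx,\qquad \overset{\mathrm m}{\Gamma}{}^{c}_{ab}=g^{cd}\int s_d\,\partial_a\partial_bp_\theta\,dx .$$

Section 2 gives the definition and the assumptions. Section 3 reduces the risk difference to the expectation of one functional, which is evaluated in Section 4. Section 5 checks the assumptions in three examples, and Section 6 compares the two proofs.

## 2. The bootstrap predictive distribution and regularity conditions

Let $P_N$ be the empirical distribution, and let $\hat\omega^*$ be the MLE from an independent resample $x_1^*,\dots,x_N^*$ drawn from $P_N$. Expectation over the resample alone is written $\mathrm E^*$, and expectation over all variables is written $\mathrm E$. Where an MLE does not exist in $U$, its plug-in density may be any non-negative function with integral at most one.

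**Definition.** *The nonparametric bootstrap predictive density is $p^*(x)=\mathrm E^*p_{\hat\omega^*}(x)$.*

Put

$$G_N=\log\frac{p^*(x_{N+1})}{p_{\hat\omega}(x_{N+1})},$$

with $0/0=1$. As in Fushiki *et al.* (2005), the risk difference $\mathrm E\{D(p_\omega\|p_{\hat\omega})-D(p_\omega\|p^*)\}$ is identified with $\mathrm EG_N$. This form remains meaningful in the Poisson model, where both risks are infinite.

That paper leaves its regularity conditions implicit. We assume the following throughout. A sequence of events is called *negligible* if its probability is $O(N^{-r})$ for every $r$.

**(C1)** On a closed ball $K\subset U$ centred at $\omega$, the density $p_\theta(x)$ is positive and $C^7$ in $\theta$. The derivatives of $\log p_\theta(x)$ of orders 1 to 7 are bounded on $K$ by a function $M(x)\ge1$ with $\int M^r\sup_{\theta\in K}p_\theta\,dx<\infty$ for every $r$. The matrix $(g_{ab}(\omega))$ is non-singular.

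**(C2)** For every $\delta>0$, outside a negligible event both $\hat\omega$ and $\hat\omega^*$ exist and lie within $\delta$ of $\omega$.

**(C3)** $\mathrm EG_N^2=O(N^c)$ for some $c$.

Condition (C1) justifies every differentiation under an integral sign below. By (C3) and the Cauchy–Schwarz inequality, a negligible event contributes $o(N^{-2})$ to $\mathrm EG_N$.

We write $X_N=\mathcal O(N^{-\gamma})$ if $N^\gamma X_N$ is bounded in $L^r$ for every finite $r$. This symbol obeys the usual rules for sums and products, and is preserved by conditional expectation. It implies that $\{|X_N|>N^{-\gamma'}\}$ is negligible for $\gamma'<\gamma$. The letter $C$ denotes constants.

## 3. An asymptotic expansion of the risk difference

### 3.1. The maximum likelihood estimator as a function of a mean

Regard the score $Z(x)=s(x;\cdot)$ as an element of the Sobolev space $B$ of functions $z:K\to\mathbb R^m$ with

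$$\|z\|^{2m}=\sum_a\sum_{|\nu|\le6}\int_K(\partial^\nu z_a)^{2m}\,d\theta<\infty .$$

Then $\|Z(x)\|\le CM(x)$. Since $2m>m$, the space $B$ embeds continuously in $C^5(K)$ (Adams and Fournier 2003, Theorem 4.12). For a finite measure $F$ put $Z_F=\int Z\,dF$. We abbreviate $Z_{P_\theta}$ to $Z_\theta$ and $Z_{P_N}$ to $\bar Z$, and write $\bar Z^*$ for the resample mean.

For independent copies of a real variable $\xi$ and $r\ge2$, the Marcinkiewicz–Zygmund inequality gives $\mathrm E|\bar\xi-\mathrm E\xi|^r\le C_rN^{-r/2}\mathrm E|\xi|^r$. Apply it with $r\ge2m$ to each $\partial^\nu s_a(\cdot\,;\theta)$, under $P_\omega$ and under $P_N$, and integrate over $K$. This gives

$$\|\bar Z-Z_\omega\|=\mathcal O(N^{-1/2}),\qquad\|\bar Z^*-\bar Z\|=\mathcal O(N^{-1/2}).\tag{1}$$

The evaluation map $(z,\theta)\mapsto z(\theta)$ is $C^5$. At $(Z_\omega,\omega)$ it vanishes and has the invertible $\theta$-derivative $-(g_{ab})$. By the implicit function theorem, each $z$ near $Z_\omega$ has a unique zero $T(z)$ near $\omega$, and $T$ is $C^5$. Multiply $T-\omega$ by a smooth cut-off function of the polynomial $\|z-Z_\omega\|^{2m}$. This leaves $T$ unchanged near $Z_\omega$ and makes it a map $B\to K$ that has five bounded derivatives and is constant outside a bounded set.

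Put $\hat\theta=T(\bar Z)$. By (1) and (C2), we have $\hat\omega=\hat\theta$ and $\hat\omega^*=T(\bar Z^*)$ outside a negligible event. Since $Z_\theta(\theta)=0$, uniqueness and implicit differentiation give, for $\theta$ near $\omega$,

$$T(Z_\theta)=\theta,\qquad T'(Z_\theta)[z]=g(\theta)^{-1}z(\theta).\tag{2}$$

Let $\bar s_a=N^{-1}\sum_is_a(x_i;\omega)$. Taylor's formula for $T$ shows that

$$\hat\theta^a-\omega^a=g^{ab}(\omega)\bar s_b+\rho^a,\qquad\rho=\mathcal O(N^{-1}),\qquad N\,\mathrm E\rho\to\beta(\omega),\tag{3}$$

where $\beta(\theta)=\frac12\int T''(Z_\theta)[Z(y)-Z_\theta]^2\,dP_\theta(y)$. Here $[v]^j$ denotes the argument $(v,\dots,v)$ of a $j$-linear map. We shall not need to calculate $T''$.

### 3.2. Reduction to one functional

Let $\varphi_x(z)=p_{T(z)}(x)$, so that $\|\varphi_x^{(j)}(z)\|\le CM(x)^j\varphi_x(z)$ for $j\le5$. Define

$$k(z,y,x)=\frac{\varphi_x''(z)[Z(y)-z]^2}{2\varphi_x(z)},\qquad h_F(x)=\int k(Z_F,y,x)\,dF(y).$$

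The function $k$ and its first three $z$-derivatives are bounded by $CM(y)^2M(x)^5$. Differentiating $\int\varphi_x(z)\,dx=1$ twice gives

$$\int h_F\,p_{T(Z_F)}\,dx=0.\tag{4}$$

Write $h_\theta$ for $h_{P_\theta}$. For $\theta$ near $\omega$, the chain rule and (2) give

$$h_\theta\,p_\theta=Lp_\theta,\qquad\text{where}\quad L=\beta^a(\theta)\partial_a+\tfrac12g^{ab}(\theta)\partial_a\partial_b.\tag{5}$$

**Theorem 1.** *Under* (C1)–(C3),

$$\mathrm EG_N=\frac1N\,\mathrm E\int h_{P_N}\,p_\omega\,dx-\frac1{2N^2}\int h_\omega^2\,p_\omega\,dx+o(N^{-2}).$$

**Proof.** Write $x=x_{N+1}$ and $\Delta=\bar Z^*-\bar Z$, and put

$$t_j=\frac{\varphi_x^{(j)}(\bar Z)[\Delta]^j}{j!\,\varphi_x(\bar Z)},\qquad u_j=\mathrm E^*t_j .$$

Given the data, $\Delta$ is an average of $N$ independent centred terms. When $[\Delta]^j$ is multiplied out, any term in which some index occurs only once has mean zero. For $j=1,2,3,4$ there remain $0$, $N$, $N$ and at most $3N^2$ terms. Hence

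$$u_1=0,\qquad u_2=\frac{h_{P_N}(x)}N,\qquad|u_3|+|u_4|\le\frac{CM(x)^4}{N^2}\int M^4dP_N.\tag{6}$$

Let $S$ be the event that $\hat\omega^*=T(\bar Z^*)$ and $\|\Delta\|\le N^{-1/4}$. Its complement is negligible. The variable $R=\mathrm E^*\{1_{S^c}\,p_{\hat\omega^*}(x)\}/p_\omega(x)$ has mean at most $\Pr(S^c)$, as integration over $x$ shows. So outside a negligible event,

$$R\le N^{-3},\qquad M(x)\le N^{1/4},\qquad\hat\omega=\hat\theta,\qquad|\hat\theta-\omega|\le N^{-1/4}.$$

These bounds imply that $p_\omega(x)\le Cp_{\hat\omega}(x)$ and, on $S$, that $\varphi_x\le C\varphi_x(\bar Z)$ along the segment from $\bar Z$ to $\bar Z^*$. Taylor's formula then gives

$$\frac{p^*(x)}{p_{\hat\omega}(x)}=\mathrm E^*\Big[1_S\Big\{1+\sum_{j=1}^4t_j+O\big(M(x)^5\|\Delta\|^5\big)\Big\}\Big]+O(R)=1+u_2+u_3+u_4+\mathcal O(N^{-5/2}).$$

The right-hand side is within $1/2$ of 1 outside a further negligible event. We take logarithms and then expectations, discarding the negligible events by (C3), to obtain

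$$\mathrm EG_N=\mathrm Eu_2-\tfrac12\mathrm Eu_2^2+\mathrm E(u_3+u_4)+o(N^{-2}).$$

As in (4), $\int u_j\,p_{\hat\theta}\,dx=0$. Therefore (6) gives

$$\mathrm E(u_3+u_4)=\mathrm E\int(u_3+u_4)(p_\omega-p_{\hat\theta})\,dx=O(N^{-5/2}).$$

Finally, $h_{P_N}(x)=\mathcal O(1)$, and it tends to $h_\omega(x)$ in probability by (1) and the law of large numbers. Thus $N^2\mathrm Eu_2^2\to\int h_\omega^2p_\omega\,dx$. □

## 4. Evaluation of the risk difference

The first lemma makes precise the observation of the Introduction.

**Lemma 2.** *Let $f(\theta,z,y)$ be $C^3$ in $(\theta,z)\in K\times B$ and bounded, together with these derivatives, by $CM(y)^2$. Suppose that $f(\omega,z,y)=0$ for all $z$ and $y$. Put*

$$W(F)=\int f(T(Z_F),Z_F,y)\,dF(y),\qquad w(\theta)=W(P_\theta).$$

*Then $N\,\mathrm EW(P_N)\to Lw(\omega)$.*

**Proof.** Since $f$ vanishes at $\theta=\omega$, we have $W(F)=\{T^a(Z_F)-\omega^a\}A_a(F)$, where

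$$A_a(F)=\int f_a(Z_F,y)\,dF(y),\qquad f_a(z,y)=\int_0^1\partial_af\big(\omega+t\{T(z)-\omega\},z,y\big)\,dt .$$

The function $f_a$ and its first two $z$-derivatives are bounded by $CM(y)^2$. In particular, $A_a(P_N)\to A_a(P_\omega)$ in $L^2$. From (3) and (2), respectively,

$$\begin{aligned}N\,\mathrm EW(P_N)&=\beta^aA_a(P_\omega)+g^{ab}\,N\,\mathrm E\{\bar s_bA_a(P_N)\}+o(1),\\ Lw(\omega)&=\beta^aA_a(P_\omega)+g^{ab}\,\partial_bA_a(P_\theta)\big|_{\theta=\omega}.\end{aligned}$$

It remains to match the second terms. By the chain rule, $\partial_bA_a(P_\theta)|_{\theta=\omega}=\mathrm E\{s_b(x_1;\omega)\alpha_a(x_1)\}$, where

$$\alpha_a(x)=f_a(Z_\omega,x)+\int f_a'(Z_\omega,y)[Z(x)]\,dP_\omega(y).$$

Now leave out the first observation. The measure $Q=P_N-\delta_{x_1}/N$ is independent of $x_1$, and the score has mean zero. Hence, by symmetry,

$$N\,\mathrm E\{\bar s_bA_a(P_N)\}=\mathrm E\big[s_b(x_1;\omega)\,N\{A_a(P_N)-A_a(Q)\}\big].$$

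By (1),

$$\begin{aligned}N\{A_a(P_N)-A_a(Q)\}&=f_a(\bar Z,x_1)+\sum_{i\ge2}\big\{f_a(\bar Z,x_i)-f_a(\bar Z-Z(x_1)/N,x_i)\big\}\\&=f_a(Z_\omega,x_1)+\frac1N\sum_{i\ge2}f_a'(Z_\omega,x_i)[Z(x_1)]+\mathcal O(N^{-1/2}).\end{aligned}$$

The last summands are independent and identically distributed given $x_1$, so this expression tends to $\alpha_a(x_1)$ in $L^2$. □

We apply the lemma first to the likelihood equation.

**Lemma 3.** *For all $\theta$ near $\omega$, we have $\int h_\theta\,\partial_cp_\theta\,dx=0$ for $c=1,\dots,m$, and*

$$h_\theta\,p_\theta=\tfrac12g^{ab}\Big(\partial_a\partial_bp_\theta-\overset{\mathrm m}{\Gamma}{}^{c}_{ab}\,\partial_cp_\theta\Big).\tag{7}$$

**Proof.** Take $f(\theta,z,y)=s_c(y;\omega)-s_c(y;\theta)$. Then

$$W(P_N)=\bar s_c-\bar Z_c(\hat\theta),\qquad w(\theta)=\int s_c(y;\omega)\,p_\theta(y)\,dy .$$

Here $\mathrm E\bar s_c=0$, while $\bar Z_c(\hat\theta)$ is $\mathcal O(1)$ and vanishes outside a negligible event. Lemma 2 and (5) give

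$$0=Lw(\omega)=\int h_\omega\,\partial_cp_\omega\,dx .$$

This argument, including Lemma 2, uses neither (C2) nor (C3). It applies, with the same $T$, when any point near $\omega$ is taken as the true value. This proves the first assertion. Substituting (5) into it yields $\beta^c=-\frac12g^{ab}\overset{\mathrm m}{\Gamma}{}^{c}_{ab}$, the classical bias formula, and hence (7). □

The second application gives the theorem of Fushiki *et al.* (2005).

**Theorem 4.** *Under* (C1)–(C3),

$$\mathrm E\{D(p_\omega\|p_{\hat\omega})-D(p_\omega\|p^*)\}=\frac1{8N^2}\int\frac1{p_\omega}\Big[g^{ab}(\omega)\Big\{\partial_a\partial_bp_\omega-\overset{\mathrm m}{\Gamma}{}^{c}_{ab}(\omega)\,\partial_cp_\omega\Big\}\Big]^2dx+o(N^{-2}).$$

**Proof.** In Lemma 2 take $f(\theta,z,y)=\int k(z,y,x)\{p_\omega(x)-p_\theta(x)\}\,dx$. The required bounds follow from those on $k$ and from (C1). By (4), $W(F)=\int h_F\,p_\omega\,dx$. By (4) and Lemma 3, $h_\theta$ annihilates both $p_\theta$ and $\partial_ap_\theta$, so

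$$\begin{aligned}w(\theta)&=\int h_\theta\,\{p_\omega-p_\theta-(\omega^a-\theta^a)\partial_ap_\theta\}\,dx\\&=\tfrac12(\theta^a-\omega^a)(\theta^b-\omega^b)\int h_\omega\,\partial_a\partial_bp_\omega\,dx+o(|\theta-\omega|^2).\end{aligned}$$

Consequently,

$$N\,\mathrm E\int h_{P_N}\,p_\omega\,dx\;\longrightarrow\;Lw(\omega)=\tfrac12g^{ab}\int h_\omega\,\partial_a\partial_bp_\omega\,dx=\int h_\omega^2\,p_\omega\,dx,$$

where the last equality follows from Lemma 3. Theorem 1 now gives

$$\mathrm EG_N=\frac1{2N^2}\int h_\omega^2\,p_\omega\,dx+o(N^{-2}),$$

and (7) completes the proof. □

Thus $p^*$ is at least as good as the estimative density to order $N^{-2}$. It is strictly better for large $N$ unless $h_\omega=0$ almost everywhere.

## 5. Examples

We check that the conditions hold in the three models studied by Fushiki *et al.* (2005). In each, (C1) holds with $M$ a polynomial in $|x|$. The MLE is a function of the first two sample moments that is continuous at their true values. For both the sample and the resample, these moments have error $\mathcal O(N^{-1/2})$, which gives (C2).

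For (C3), note that the resample is a permutation of the sample with probability at least $N!/N^N\ge e^{-N}$. Therefore

$$-N\le G_N\le\log^+\frac{p^*}{p_\omega}(x_{N+1})+\log^+\frac{p_\omega}{p_{\hat\omega}}(x_{N+1}).$$

The first term on the right has bounded second moment because $\mathrm E(p^*/p_\omega)\le1$. Only the second term needs checking. Below, $H_j$ is the $j$th Hermite polynomial of the standardized observation, with $\mathrm EH_j^2=j!$.

**Example 1** *Normal distribution $N(\mu,\sigma^2)$.* Since $N\hat\sigma^2/\sigma^2$ is $\chi^2_{N-1}$, each moment of $\hat\sigma$ and of $1/\hat\sigma$ is bounded for large $N$, as is each moment of $\hat\mu$. Hence (C3) holds. Here $h_\omega=H_4/4$, and the risk difference is $3/(4N^2)+o(N^{-2})$.

**Example 2** *Normal distribution $N(\omega,\omega^2)$, $\omega>0$.* In terms of the sample moments $m_1$ and $m_2$, the MLE is $\{(m_1^2+4m_2)^{1/2}-m_1\}/2$. It lies between $m_2^{1/2}/2$ and $2m_2^{1/2}$, and $m_2$ is at least the sample variance, so (C3) follows as before. Here $h_\omega=(3H_4+6H_3+2H_2-4H_1)/18$, and the risk difference is $19/(27N^2)+o(N^{-2})$.

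**Example 3** *Poisson distribution $\mathrm{Po}(\lambda)$.* For an all-zero sample, both predictive distributions are the point mass at zero and $G_N=0$. Otherwise $\hat\lambda\ge1/N$, so that $\log\{p_\lambda(x)/p_{\hat\lambda}(x)\}\le\hat\lambda+x\log(N\lambda)$. Hence (C3) holds. Here $h_\lambda(x)=\{(x-\lambda)^2-x\}/(2\lambda)$, and the risk difference is $1/(4N^2)+o(N^{-2})$.

All three coefficients agree with those of Fushiki *et al.* (2005).

## 6. Discussion

The difficulty in Theorem 4 is that the bagging correction $h_{P_N}/N$ has a random component of order $N^{-3/2}$ tangent to the model. Its product with the estimation error has the same order as the risk difference. The original proof writes this component out and shows that each of its pieces is asymptotically uncorrelated with the MLE.

Lemma 2 makes the form of this component irrelevant. Away from the model we used only the smoothness of $h_F$ and the normalization (4). On the model, the same lemma identified $h_\theta$, so no bias formula or third-order Bartlett identity was needed as input. The estimates in Section 3 serve to bound the Taylor remainders in expectation, a step that the original argument treats formally. We have not tried to minimize the number of derivatives or moments that they require.
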